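# On Relative Importance and Short Proofs of Dominance in TCP-nets

Claude

*Autonomous unpublished manuscript*

## Abstract

TCP-nets extend CP-nets with statements of relative importance. Dominance between two outcomes is proved by a sequence of improving flips, and the shortest such sequence can be exponentially long even in an acyclic net. We show that importance statements can rule this out, and we determine when they do. The *unranked depth* $u$ of a net is the largest number of variables on one dependency path, no two of which are joined by a chain of importance statements. Consider an acyclic net with unconditional importance, $n$ variables, domains of size at most $d$, and no empty row in its preference tables. We prove that every dominance in it has a proof of length $(nd)^{O(u)}$, however dense the dependencies are. Dominance testing for these nets is NP-complete for every fixed $u\ge1$.

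The parameter is exact when one prescribes the importance arcs and an order that the dependencies must respect, leaving domains and tables free. A class of such structures has polynomial-length proofs if and only if its unranked depth is bounded. Under the nondeterministic exponential time hypothesis, the same condition characterizes membership in NP. The upper bound extends to conditionally acyclic nets whose selector variables lie at bounded depth. Without that restriction, conditional importance makes dominance PSPACE-complete even for $u=1$.

## 1. Introduction

A system that chooses on behalf of a user must be able to tell whether the user's statements make one alternative better than another. This is the *dominance* query. In CP-nets (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004), a positive answer is justified by a sequence of small improvements, each licensed by a single statement. The length of this sequence matters. A polynomial bound puts the query in NP, allows it to be handed to a SAT solver, and limits the size of the explanation owed to the user.

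Brafman, Domshlak, and Shimony (2006) introduced TCP-nets, in which the user may also say that one attribute is more important than another. Their algorithm for constrained optimization needs dominance queries as soon as a second solution is requested, and the complexity of these queries is the first open problem they list. As TCP-nets contain CP-nets, one might expect importance only to add to the difficulty.

We show that it can have the opposite effect. If $X$ is more important than $Y$, then an improvement of $X$ pays for an arbitrary change of $Y$. A variable that changes often can therefore set all less important variables directly, and the work that their preference tables would require is bypassed. Long proofs can survive only along dependency paths on which many variables have been left unranked. We measure this by the *unranked depth* $u$ of the net.

Throughout, we assume that each row of a preference table states at least one preference. Our main theorem concerns acyclic nets with unconditional importance, $n$ variables, and domains of size at most $d$. It says that every dominance in such a net has a proof with fewer than
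$$(un^3+1)\,\bigl(n(n+1)d\bigr)^u$$
flips. No bound is placed on the number of parents, the number of paths, or the treewidth. By comparison, the NP upper bound of Boutilier et al. is for binary CP-nets with polynomially many directed paths. Our theorem gives membership in NP whenever parents are declared more important than their children, and whenever the importance order has bounded width. The problem is NP-hard even for a total importance order.

We also prove a converse. Fix any class of importance structures, each with an order that the dependencies must respect, and allow arbitrary finite domains. If the unranked depth is unbounded, then proofs have no polynomial bound, and dominance is not in NP unless the nondeterministic exponential time hypothesis fails.

Conditional importance behaves differently. Proofs remain short in conditionally acyclic nets if both the unranked depth and the depth of the selector variables are bounded. With deep selectors, proofs can be exponentially long even if the attributes are totally ranked in every context.

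Section 2 recalls the model, and Section 3 defines unranked depth. Section 4 proves the bound on flipping sequences. Section 5 derives the complexity results and the converse. Section 6 treats conditional importance, and Section 7 discusses open questions and related work.

## 2. Preference, Importance, and Dominance

We follow Brafman et al. (2006).

### 2.1 TCP-nets

Let $\mathbf V$ be a set of $n$ variables, each with a finite domain of between $2$ and $d$ values. An *outcome* assigns a value to every variable. A TCP-net $\mathcal N$ has three kinds of arcs.

1. The *cp-arcs* lead to each variable $X$ from its parents. For each assignment to the parents, the conditional preference table (CPT) of $X$ has a *row*, which is a strict partial order on the domain of $X$.
2. An *i-arc* $X\rhd Y$ says that $X$ is more important than $Y$.
3. A *ci-arc* joins two variables $X$ and $Y$ and has a set of other variables as its *selectors*. For each assignment to the selectors, its table orients the arc from $X$ to $Y$, orients it from $Y$ to $X$, or says nothing.

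**Standing assumption.** No CPT row is the empty relation.

This holds in the usual case of totally ordered rows. Input size always refers to explicitly listed tables.

Let $\mathbf w$ be an assignment to all selector variables. The *$\mathbf w$-directed graph* contains the cp-arcs, the i-arcs, the ci-arcs that $\mathbf w$ orients, and arcs from each selector of a ci-arc to both ends of that ci-arc. The net is *conditionally acyclic* if all these graphs are acyclic. A net without ci-arcs has just one such graph. If this graph is acyclic, we call the net *plain*.

### 2.2 Flipping Sequences

**Definition 1.** A *flip* from an outcome $o$ moves one variable $X$, its *agent*, to a value that is better in the row selected by $o$. It may also change one further variable $Y$, its *patient*, to an arbitrary value. This requires an i-arc $X\rhd Y$, or a ci-arc that $o$ orients from $X$ to $Y$. A *flipping sequence* is a possibly empty succession of flips, and its length is the number of flips.

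A strict partial order on outcomes satisfies $\mathcal N$ exactly when it makes every flip an improvement (Brafman et al., 2006, Definition 6). Every conditionally acyclic net has a satisfying order (their Theorem 1). We say that $o$ *dominates* $o'$ if $o\succ o'$ in all satisfying orders. The transitive closure of the flips is contained in each satisfying order, and so is itself a satisfying order. Hence $o$ dominates $o'$ if and only if a nonempty flipping sequence leads from $o'$ to $o$.

We write $\operatorname{diam}(\mathcal N)$ for the largest length of a shortest flipping sequence, over all pairs of outcomes joined by one.

We allow an i-arc to run parallel to a cp-arc. Brafman et al. leave such arcs implicit, but the definition of satisfaction gives them a meaning, and they need not be redundant. For instance, let $X$ and $Z$ be binary roots, let $X$ prefer $1$, and let $Y$ prefer $1$ just when $X=Z=1$. With $Z=0$, the outcome $X=Y=1$ dominates $X=Y=0$ only after $X\rhd Y$ is added. None of our lower bounds needs an i-arc parallel to a cp-arc, so the theorems hold under either convention.

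## 3. Unranked Depth

Until Section 6, all nets are plain. Write $X<Y$ if a nonempty directed path of cp-arcs and i-arcs leads from $X$ to $Y$. We then call $X$ an *ancestor* of $Y$, and $Y$ a *descendant* of $X$. Let $I(X)$ be the set of variables reachable from $X$ by a nonempty path of i-arcs alone. The relation $Y\in I(X)$ is the *importance order*. For a set $R$ of variables, let $I(R)=\bigcup_{X\in R}I(X)$.

**Definition 2.** An *unranked chain* of length $r$ is a sequence $X_1<\dots<X_r$ such that $X_j\notin I(X_i)$ whenever $i<j$. The *unranked depth* $u(\mathcal N)$ is the greatest length of an unranked chain.

**Example 1 (A Journey in Legs).** A traveler chooses a carrier $X_i$ for each of $n\ge2$ legs, and her preference on each leg depends on the choice for the previous one. This CP-net has unranked depth $n$. If she adds $X_i\rhd X_{i+1}$ for all $i$, the unranked depth is $1$. If she instead adds $X_i\rhd X_{i+2}$ for all $i$, then the odd legs and the even legs are ranked separately, and the unranked depth is $2$. ◇

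Three general cases follow directly from the definition.

- If every child belongs to $I(X)$ for each of its parents $X$, then $u=1$.
- If the importance order has width $w$, meaning that its largest antichain has $w$ elements, then $u\le w$.
- If each variable has at most $k$ parents and every two variables are joined by a cp-arc or an i-arc, then $u\le k+1$. Indeed, the last member of an unranked chain has all the others as parents.

## 4. Short Flipping Sequences

Fix a plain net with unranked depth $u$, and put
$$K=n(n+1)d,\qquad L=un^3+1.$$
For a flipping sequence $\sigma$, let $|\sigma|$ be its length, and let $\operatorname{first}(\sigma)$ and $\operatorname{last}(\sigma)$ be its end outcomes.

We would like to use the improvements of a frequently changing variable to set all less important variables. There are two obstacles. These improvements may already have patients that are needed elsewhere. Also, other variables may rely on the intermediate values of the variables we wish to bypass. We handle both by finding a part of the sequence that no variable has a special need for, and simplifying that part recursively. Each round of the recursion lengthens an unranked chain.

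### 4.1 Two Local Operations

The first operation passes the benefit of an improvement along a path of i-arcs.

**Lemma 1.** Suppose that a flip with agent $X$ and no patient is available. Let $W\in I(X)$, and let $w$ be a value of $W$. The flip can be replaced by fewer than $n$ flips that change $X$ in the same way, leave $W$ at $w$, and otherwise change only ancestors of $W$ that lie in $I(X)$.

**Proof:** Take a path $X\rhd Y_1\rhd\dots\rhd Y_m=W$. Improve $X,Y_1,\dots,Y_{m-1}$ in turn, and let each improvement set the next variable on the path. For $j<m$, set $Y_j$ to a value that is not maximal in the row selected after that flip. Such a value exists because the row is nonempty, and it makes the next improvement possible. Set $Y_m$ to $w$. ◻

We call this a *delivery* of $w$ to $W$. The second operation removes most changes of a variable while leaving it enough improvements to make deliveries.

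**Lemma 2.** Suppose that $Y$ changes at least $2n$ times in $\sigma$. Then there is a *schedule* that takes $Y$ from its first to its last value in $\sigma$ and has the following properties.

1. It changes $Y$ only at a chosen set of fewer than $(n+1)d$ flips of $\sigma$, and at flips inserted immediately after these. Each chosen flip changes $Y$ in $\sigma$.
2. It contains $n$ *designated* flips with agent $Y$, and these include all inserted flips.
3. It is legal provided that, at the chosen flips, the ancestors of $Y$ have the same values and make the same changes as in $\sigma$.

**Proof:** Suppose first that $Y$ is the agent of at least $n$ flips, and designate $n$ of them. They split the other changes of $Y$ into $n+1$ walks on its domain. Erase closed subwalks from each walk until it is a simple path, which has at most $d-1$ steps. At most $n+(n+1)(d-1)<(n+1)d$ changes remain. Each is made from the same value, to the same value, and by the same agent as in $\sigma$.

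Otherwise $Y$ is the patient of at least $n+1$ flips. Choose $n+1$ of them. At each of the first $n$, set $Y$ to a value that is not maximal in the row then selected, and insert a designated improvement of $Y$. At the last one, set $Y$ to its final value.

In both cases, legality depends only on $Y$ and its ancestors. ◻

### 4.2 Shortcuts

A shortcut gives up following a sequence on a set $U$ of variables. In return it saves flips, and it lets us choose freely the final values on a part $S$ of $U$.

**Definition 3.** A *shortcut of rank $r$* for $\sigma$ is a pair $(U,R)$ of sets of variables with the following properties, where $S=U\cap I(R)$.

- **(S1)** Every descendant of a member of $U$ is in $U$.
- **(S2)** If $r\ge1$, then for each $W\in U$ there is an unranked chain $X_1<\dots<X_r$ in $R$ with $X_r<W$.
- **(S3)** Let $\alpha$ and $\beta$ be outcomes that agree outside $U$ with $\operatorname{first}(\sigma)$ and $\operatorname{last}(\sigma)$, respectively, and agree with each other on $U\setminus S$. Then some flipping sequence of length at most $|\sigma|-L+rn^3$ leads from $\alpha$ to $\beta$.

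Note that a variable $W\in U\setminus S$ extends its chain in (S2) to an unranked chain of length $r+1$, because $W\notin I(R)$.

**Lemma 3.** For $0\le r\le u$, every flipping sequence of length at least $LK^r$ has a shortcut of rank $r$.

**Proof:** For $r=0$, take $U=\mathbf V$ and $R=\emptyset$. Then (S3) concerns only pairs with $\alpha=\beta$, and the empty sequence suffices.

Assume the claim for some $r<u$, and let $|\sigma|\ge LK^{r+1}$. Split $\sigma$ into $K$ consecutive segments, each of length at least $LK^r$.

*Choosing a segment.* For each variable that changes fewer than $2n$ times in $\sigma$, mark all flips that change it. For each other variable, fix a schedule from Lemma 2 and mark its chosen flips. Each variable marks fewer than $(n+1)d$ flips, so fewer than $K$ flips are marked. Hence some segment $\tau$ has no marked flip. Every variable that changes in $\tau$ has a schedule, and that schedule lies entirely outside $\tau$.

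Let $(U,R)$ be a shortcut of rank $r$ for $\tau$, and let $S=U\cap I(R)$. Let $M$ be the set of variables in $U\setminus S$ on which $\operatorname{first}(\tau)$ and $\operatorname{last}(\tau)$ differ. Let $H$ be the set of $<$-minimal members of $M$. Define
$$U'=\{W: Y<W\text{ for some }Y\in H\},\qquad R'=R\cup H,\qquad B=\mathbf V\setminus(H\cup U').$$
The sets $B$, $H$, and $U'$ partition $\mathbf V$, and every ancestor of a member of $B\cup H$ lies in $B$. Moreover,
$$M\subseteq H\cup U'\subseteq U,\qquad S':=U'\cap I(R')=(U'\cap S)\cup I(H).$$
We show that $(U',R')$ is a shortcut of rank $r+1$ for $\sigma$.

Property (S1) is immediate. For (S2), let $W\in U'$ and choose $Y\in H$ with $Y<W$. Since $Y\in U\setminus S$, it ends an unranked chain of length $r+1$ contained in $R\cup\{Y\}$.

For (S3), let $\alpha'$ and $\beta'$ be a pair of outcomes as in that property, for $\sigma$, $U'$, and $S'$. We build a sequence that starts at $\alpha'$.

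*Before and after $\tau$.* Perform the flips of $\sigma$ whose agents are in $B$, keeping their effects on $B$. Move each $Y\in H$ according to its schedule. Omit all other flips and all other changes of patients.

In addition, for each $Y\in H$, list $I(Y)$ in reverse topological order. Use the successive designated flips of $Y$ to deliver the values in $\beta'$ to the successive variables of this list. There are enough designated flips, since $|I(Y)|<n$. Apart from $Y$, these deliveries change only variables in $I(Y)\subseteq U'$. By the order of the list, any variable disturbed on the way to another one receives its own delivery from $Y$ later.

*In place of $\tau$.* Let $\alpha$ be the outcome reached at this point. It agrees with $\operatorname{first}(\tau)$ on $B$, and $B$ contains $\mathbf V\setminus U$. Define $\beta$ to agree

- with $\operatorname{last}(\tau)$ on $\mathbf V\setminus U$ and on $S\cap B$,
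- with $\beta'$ on $S\cap U'$, and
- with $\alpha$ on $U\setminus S$.

These cases cover all variables because $S\cap H=\emptyset$. Go from $\alpha$ to $\beta$ by (S3) for $\tau$.

The variables in $B\cap(U\setminus S)$ are not in $M$, so they have the same values at both ends of $\tau$. Thus $\beta$ agrees with $\operatorname{last}(\tau)$ on all of $B$. It also agrees with $\alpha$ on $H$, so the schedules can resume.

*Legality.* Only flips with agents in $B$ change $B$, and the parents of these agents are in $B$. Hence, outside the replaced segment, $B$ moves legally and exactly as in $\sigma$. The schedules are then legal by Lemma 2, and the deliveries by Lemma 1.

*The final outcome.* The variables in $B\cup H$ end as in $\operatorname{last}(\sigma)$, and therefore as in $\beta'$. A variable in $U'\setminus S'$ is untouched outside the replaced segment and has equal values in $\alpha$ and $\beta$. It ends at its value in $\alpha'$, which is its value in $\beta'$.

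Now let $W\in S'$. It is given its value in $\beta'$ at least once, by a delivery or by the replaced segment. The net effect of the replaced segment on $W$ is either nothing or to give it this value. Every disturbance of $W$ during a delivery to another variable is followed by a delivery to $W$. So $W$ also ends as in $\beta'$.

*Length.* Each member of $H$ has $n$ designated flips, and each of these becomes fewer than $n$ flips. Insertions and deliveries therefore add at most $n^3$ flips. The total length is at most
$$(|\sigma|-|\tau|+n^3)+(|\tau|-L+rn^3)=|\sigma|-L+(r+1)n^3.\qquad ◻$$

**Theorem 1.** Every plain TCP-net $\mathcal N$ with $n$ variables, domains of size at most $d$, and unranked depth $u$ satisfies
$$\operatorname{diam}(\mathcal N)<(un^3+1)\bigl(n(n+1)d\bigr)^u.$$

**Proof:** Suppose that $|\sigma|\ge LK^u$, and take a shortcut $(U,R)$ of rank $u$. A variable in $U\setminus S$ would end an unranked chain of length $u+1$, so $U=S$. We may therefore apply (S3) with $\alpha=\operatorname{first}(\sigma)$ and $\beta=\operatorname{last}(\sigma)$. This gives a sequence with the same ends and length at most $|\sigma|-L+un^3=|\sigma|-1$. Hence $\sigma$ is not shortest. ◻

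## 5. The Complexity of Dominance Testing

When we say that dominance is in NP for a class of nets, membership of the input in that class is taken as given.

### 5.1 Bounded Unranked Depth

**Theorem 2.** For every fixed $u\ge1$, dominance testing in plain TCP-nets of unranked depth at most $u$ is NP-complete. It is NP-hard even for binary nets with at most three parents per variable and a total importance order.

**Proof:** By Theorem 1, a shortest flipping sequence is a polynomial certificate.

For hardness we reduce from Betweenness, which is NP-complete (Opatrny, 1979). Its input is a finite set and a collection of triples $(p,q,r)$ of distinct elements. The question is whether some linear order puts $q$ between $p$ and $r$ in every triple.

For each element, create a binary variable with no parents that prefers $1$. For each triple, create two binary *tests* with parents $p,q,r$. The first test prefers $1$ exactly when $q=0$ and $p\ne r$. The second prefers $1$ exactly when $q=1$ and $p\ne r$. Otherwise they prefer $0$.

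Suppose that the element variables go from $0$ to $1$, one at a time. Then each test prefers $1$ during at most one interval. The first test has such an interval just when $q$ is not the first of the three to move. The second has one just when $q$ is not the last.

List these variables as $A_1,\dots,A_t$, elements first. Add binary variables $B_1,\dots,B_t$ that have no parents and prefer $0$. Add the i-arcs
$$A_1\rhd B_1\rhd A_2\rhd B_2\rhd\dots\rhd A_t\rhd B_t.$$
The argument below is unaffected by any further i-arcs that point forward in this list. We ask whether the all-one outcome dominates the all-zero outcome.

Given a solution of Betweenness, flip the elements in that order, and flip each test during its interval. Let the flip of $A_j$ set $B_j$ to $1$. This proves dominance.

Conversely, take any flipping sequence between the two outcomes. We show by induction on $j$ that $A_j$ changes exactly once, as an agent with patient $B_j$, and that $B_j$ is never an agent. By the inductive hypothesis, no flip with an earlier agent changes $A_j$ or $B_j$. So $A_j$ moves only by improving. It prefers $1$ during at most one interval and must end at $1$, so it moves exactly once. This flip is the only way to set $B_j$ to $1$. Hence $B_j$ is its patient, and $B_j$ cannot afterwards return to $0$.

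Thus every test has preferred $1$ at some time, and the order in which the elements move solves the instance. ◻

This also settles the test for optimality under hard constraints.

**Corollary 1.** Fix $u\ge1$. Given a plain net of unranked depth at most $u$ and constraints that can be checked in polynomial time, it is coNP-complete to decide whether a feasible outcome is dominated by no feasible outcome.

**Proof:** A dominating feasible outcome and a shortest sequence form a counterexample of polynomial size. For hardness, use the net above and constrain all variables to be equal. ◻

### 5.2 Clocks and Meters

For the converse of Theorem 1 we need CP-nets that do much work with few variables. Fix integers $b\ge2$ and $s\ge1$, and let $T=2b^s$.

A *clock* is a chain $C_0\to C_1\to\dots\to C_s$. The root has the order $2\succ1\succ0$. Each other $C_j$ has domain $\{0,\dots,b\}$. It prefers larger values when its parent is odd and smaller values when its parent is even. All variables start at $0$. The target is $C_0=2$, with the others at $0$. A *tick* is a change in the parity of $C_s$.

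A *meter* is a chain $E_1\to\dots\to E_s$ of variables with domain $\{0,\dots,2b\}$. Each reads a *signal* from its parent. The variable $E_j$ gives signal $0$ at value $0$, signal $1$ at value $2b$, and no signal otherwise. The *input* of the meter is the signal read by $E_1$. It is given by an outside variable, is always $0$ or $1$, and starts at $0$.

With no signal, the row of a meter variable is $0\succ1\succ\dots\succ2b$. With signal $p$, the row is obtained from this order by exchanging every adjacent pair $v-1,v$ with $v\equiv p\pmod 2$. All variables start at $0$. The target is $E_s=2b$, with the others at $0$.

**Lemma 4.**

(a) A clock ticks at most $T$ times, and it can reach its target with exactly $T$ ticks.

(b) A meter reaches its target only if its input changes at least $T$ times. It can reach its target if the input changes $T$ times and the meter is allowed to move after each change.

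**Proof:** (a) The parity of $C_0$ changes at most twice. For $j\ge1$, the variable $C_j$ cannot move until its parent changes parity, and it moves at most $b$ times after each such change before the next. So its parity changes at most $2b^j$ times. Equality holds if $C_0$ takes unit steps and each other variable crosses its domain in unit steps after every parity change of its parent. The number of crossings is even, so this ends at the target.

(b) The only flips that increase a meter variable go from $v-1$ to $v$ under signal $v\bmod2$. An ascent from $0$ to $2b$ therefore requires the signals $(1,0)^b$ as a subsequence. It follows that $a$ successive ascents of $E_j$, for $j\ge2$, require $ab$ ascents of $E_{j-1}$. One ascent of $E_s$ thus requires $b^{s-1}$ ascents of $E_1$, and hence $2b^s$ changes of the input.

Conversely, a variable that is shown the signals $(1,0)^{ab}$ can take one step up at each signal and drop to $0$ after each arrival at $2b$. The drop is an improvement in every row. In this way it shows $(1,0)^a$ to its child, which moves after each signal. Apply this along the chain, and omit the single drop of $E_s$. ◻

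Feed the parity of $C_s$ into a meter. We call the resulting CP-net $\mathcal L_{b,s}$. It is a chain of $2s+1$ variables with totally ordered rows and domains of size at most $2b+1$. By Lemma 4,
$$\operatorname{diam}(\mathcal L_{b,s})\ge 2b^s. \tag{1}$$

Since the clock supplies exactly what the meter requires, variables placed between them cannot miss a tick. We use this to simulate a computation. A *cellular map* $F:\Gamma^m\to\Gamma^m$ computes its $i$th output by a rule $f_i$ from the inputs in positions $i-1,i,i+1$, where these exist.

**Lemma 5.** Let $F$ be a cellular map, let $c,c^*\in\Gamma^m$ with $F(c^*)=c^*$, and suppose that $T\ge|\Gamma|^m$. In time polynomial in $m,s,b,|\Gamma|$ one can construct an acyclic CP-net and a dominance query that holds if and only if $F^t(c)=c^*$ for some $t$. The net has $s+1+m(s+2)$ variables, at most three parents per variable, and domains of size $O(b+|\Gamma|)$.

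**Proof:** Take one clock. For each position $i$, add variables $G_i$ and $Z_i$ with values in $\Gamma\times\{0,1\}$. We call the two components the *symbol* and the *phase*. Both variables start at $(c_i,0)$ and have target $(c_i^*,0)$.

The parent of $G_i$ is $C_s$. When $C_s$ has parity $p$, each value of phase $p$ is preferred to each value of phase $1-p$. There are no other comparisons.

The parents of $Z_i$ are $G_{i-1},G_i,G_{i+1}$, where these exist. When they all have phase $p$ and hold symbols $g_{i-1},g_i,g_{i+1}$, the row states
$$\bigl(f_i(g_{i-1},g_i,g_{i+1}),\,p\bigr)\succ(g_i,\,1-p).$$
There are no other comparisons among these values. To keep all rows nonempty, give $Z_i$ two further values that are compared only with each other. They can never be reached.

Finally, feed the phase of each $Z_i$ into a meter of its own. The query asks whether the target outcome dominates the starting outcome.

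Suppose that the orbit of $c$ reaches $c^*$. It does so in fewer than $|\Gamma|^m$ steps, so $F^{T-1}(c)=F^T(c)=c^*$. After tick $t$, move each $G_i$ to $(F^{t-1}(c)_i,\,t\bmod2)$, then flip each $Z_i$, and then advance the meters. This reaches the target.

Conversely, take any sequence that reaches the target. Every flip of $G_i$ changes its phase to the parity of $C_s$, so $G_i$ flips at most $T$ times. Its meter forces $Z_i$ to flip at least $T$ times. Each parent of $Z_i$ must flip before the first flip of $Z_i$ and between any two consecutive flips of $Z_i$. Hence $Z_i$ flips exactly $T$ times, and at its $t$th flip each of its parents has flipped exactly $t$ times.

Let $g^t_i$ and $z^t_i$ be the symbols of $G_i$ and $Z_i$ after their own $t$th flips, with $z^0=c$. The tables give $g^t=z^{t-1}$ and $z^t=F(g^t)$. Therefore $c^*=z^T=F^T(c)$. ◻

### 5.3 A Dichotomy

We now fix the importance statements and say which dependencies are permitted.

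**Definition 4.** A *skeleton* $\Sigma$ consists of a finite set of variables, a strict partial order $\sqsubset$ on them, and a set of i-arcs contained in $\sqsubset$. A plain net *fits* $\Sigma$ if it has exactly these variables and i-arcs, and all its cp-arcs are contained in $\sqsubset$. Its finite domains and its tables are arbitrary. We let $u(\Sigma)$ be the largest size of a $\sqsubset$-chain with no two members joined by a directed path of i-arcs.

Every net that fits $\Sigma$ has unranked depth at most $u(\Sigma)$. When $\sqsubset$ is total, $u(\Sigma)$ is the width of the importance order.

**Lemma 6.** Consider a dominance query on an acyclic CP-net with at most $u(\Sigma)$ variables. By adding binary variables and the i-arcs of $\Sigma$, it can be turned into a query on a net that fits $\Sigma$, with the same answer and the same length of a shortest flipping sequence.

**Proof:** Identify the variables of the CP-net, in topological order, with a $\sqsubset$-chain $Q$ that has no two members joined by a path of i-arcs. Make every other variable binary and parentless, and give it its preferred value in both outcomes of the query. Sequences of the CP-net remain legal.

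Let $A$ be the set of variables $X$ such that $I(X)$ meets $Q$. Then $A\cap Q=\emptyset$, and every flip with a patient in $A\cup Q$ has its agent in $A$. Before the first flip with an agent in $A$, all of $A$ would still be at preferred values. So no such flip occurs, and no member of $Q$ is ever a patient. Restricting a sequence to $Q$ therefore gives a sequence of the CP-net that is no longer. ◻

The *nondeterministic exponential time hypothesis* (NETH) asserts that, for some $\varepsilon>0$, the unsatisfiable 3-CNF formulas on $\nu$ variables cannot be recognized in nondeterministic time $O(2^{\varepsilon\nu})$ (see Carmosino et al., 2016).

**Theorem 3.** Let $\mathcal C$ be any class of skeletons, and consider the nets that fit its members.

(a) If $u$ is bounded on $\mathcal C$, then $\operatorname{diam}(\mathcal N)$ is bounded by a polynomial in the size of $\mathcal N$, and dominance testing is in NP.

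(b) If $u$ is unbounded on $\mathcal C$, then there is no such polynomial bound, even for nets with totally ordered rows and at most one parent per variable.

(c) If $u$ is unbounded on $\mathcal C$ and NETH holds, then dominance testing is not in NP.

**Proof:** Part (a) follows from Theorem 1.

For (b), fix $s$ and a skeleton in $\mathcal C$ with $u(\Sigma)\ge2s+1$. Embed $\mathcal L_{b,s}$ by Lemma 6. As $b$ grows, the net has size $O(b^3)$, while its diameter is at least $2b^s$ by (1). Since $s$ is arbitrary, no polynomial suffices.

For (c), suppose that dominance is decided in nondeterministic time $O(N^e)$ on inputs of size $N$. Fix a deterministic machine that recognizes unsatisfiable 3-CNF formulas by trying all assignments. It has a read-only input and a binary work tape of length $O(\nu)$. On acceptance it clears the work tape, returns its heads to the left, and stays in that configuration.

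Fix $m$ and a single skeleton $\Sigma\in\mathcal C$ with $u(\Sigma)\ge m^2+3m+1$. Given a formula without repeated clauses, cut the work tape into $m$ blocks of equal length, padding it if necessary. A symbol of $\Gamma$ records the contents of a block. If the work head is in that block, the symbol also records the state and both head positions. With the formula built into the rules, one step of the machine is a cellular map, and
$$|\Gamma|=2^{O(\nu/m)}\,\nu^{O(1)}.$$

Apply Lemma 5 with $b=|\Gamma|$ and $s=m$, taking $c$ and $c^*$ to be the initial and accepting configurations. The CP-net has $m^2+3m+1$ variables, so Lemma 6 embeds it in $\Sigma$. The resulting query is built in time $|\Gamma|^{O(1)}$, and it holds exactly when the formula is unsatisfiable.

Unsatisfiability is thus recognized in nondeterministic time $2^{O(e\nu/m)}\nu^{O(e)}$, where the constants in the exponents do not depend on $m$. Choosing $m$ large enough contradicts NETH. ◻

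The proof of (b) also shows that the exponent in Theorem 1 has the right order. Let $\Sigma$ have $n$ variables and $u(\Sigma)=u\ge3$, and let $d\ge\max(n,5)$. The largest diameter of a fitting net with domains of size at most $d$ is then $d^{\Theta(u)}$.

## 6. Conditional Importance

Let $\mathcal N$ now be conditionally acyclic. We define its unranked depth in each $\mathbf w$-directed graph as before, counting the oriented ci-arcs as i-arcs, and let $u(\mathcal N)$ be the maximum over $\mathbf w$.

**Definition 5.** The *level* of a variable at an outcome $o$ is the number of variables on a longest path that ends at it, in the graph directed by $o$. The *selector depth* $h(\mathcal N)$ is the greatest level of any selector variable at any outcome. It is $0$ if there are no ci-arcs.

Small selector depth means that the circumstances which decide the user's tradeoffs lie near the top of the net.

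**Theorem 4.** Every conditionally acyclic TCP-net $\mathcal N$ with $n$ variables, domains of size at most $d$, unranked depth $u$, and selector depth $h$ satisfies
$$\operatorname{diam}(\mathcal N)<(nd)^h\,(un^3+1)\bigl(n(n+1)d\bigr)^u.$$
Consequently, dominance testing is NP-complete under any fixed bounds $u\ge1$ and $h\ge0$.

**Proof:** Let $V_i(o)$ be the set of variables of level at most $i$ at $o$. We first claim that if $o$ and $o'$ agree on $V_{j-1}(o)$, then $V_i(o)=V_i(o')$ for all $i\le j$. This is trivial for $i=0$. Suppose that it holds for $i-1$, and let $X$ have level at most $i$ at one of the two outcomes. All its in-neighbors there, including the selectors of its ci-arcs, lie in the common set $V_{i-1}$. The two outcomes agree on these selectors, so $X$ has the same in-neighbors at both. Hence its level is at most $i$ at both.

Let the level of a flip be the level of its agent just before the flip. A patient has a greater level than its agent. Consider a segment in which all flips have level at least $j$. By the claim, the variables of level $j$ form a fixed set during the segment. Their parents do not change, and they are never patients. So there are at most $n(d-1)$ flips of level $j$. These split the segment into at most $nd$ segments whose flips have level at least $j+1$.

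Apply this for $j=1,\dots,h$ to a shortest sequence. We obtain at most $(nd)^h$ segments, separated by single flips, in which every flip has level greater than $h$. During such a segment, the variables of level at most $h$ are constant, and they include all selectors.

Fix these variables at their values, delete them, and replace the remaining oriented ci-arcs by i-arcs, discarding the unoriented ones. The result is a plain net. Its set of variables is closed under descendants, so all paths between them are preserved, and its unranked depth is at most $u$. The segment is a shortest sequence in this net. By Theorem 1, its length plus one is at most $(un^3+1)(n(n+1)d)^u$. Summing over the segments proves the bound. NP-hardness follows from Theorem 2. ◻

The restriction on selectors cannot simply be dropped. When importance can be reversed, two variables can pass a single possible improvement back and forth. They then change many times without ever having an improvement to spare.

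**Theorem 5.** Consider conditionally acyclic binary TCP-nets with no cp-arcs, selector sets of size bounded by a suitable constant, and unranked depth $1$.

(a) Dominance testing for these nets is PSPACE-complete, even if the importance order has bounded width in every context.

(b) There are such nets with diameter $2^{\Omega(n)}$ in which, in every context, every two variables are directly ranked by importance.

**Proof:** We translate an arbitrary acyclic CP-net, with its variables in a fixed topological order. Replace each variable $X$ by a *group* of binary variables $X_v$, one for each value $v$. Each $X_v$ has no parents and prefers $0$. Encode $X=v$ by setting $X_v=1$ and the rest of the group to $0$. Add an i-arc from every member of a group to every member of every later group.

Within the group of $X$, add ci-arcs whose selectors are the groups of the parents of $X$. An assignment to these selectors that encodes parent values selects the corresponding row of $X$. Every other assignment selects one fixed row. Make $X_v$ more important than $X_{v'}$ exactly when $v'\succ v$ in the selected row. A ci-arc with a constant table is replaced by an i-arc or omitted, as appropriate.

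In every context, arcs between groups point forward, and arcs within a group follow a strict partial order. The net is therefore conditionally acyclic. Any two variables on a path are ranked, so $u=1$. The width of the importance order is at most the largest group size. If the original rows are total, every pair is directly ranked.

Every flip changes its agent from $1$ to $0$, and any patient lies in the same group or a later one. Hence the number of ones in the first $j$ groups never increases. In a sequence between two encoded outcomes, this number is $j$ at both ends, and so is constant. Taking $j$ to be the group of the agent, we see that every flip moves a one within that group. Thus all intermediate outcomes are encodings, and the flips correspond exactly to those of the CP-net.

For (b), translate $\mathcal L_{2,s}$ and use (1).

For (a), fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space and has a unique accepting configuration, in which it stays. Its step function is a cellular map with a fixed alphabet $\Gamma$ and polynomially many positions $m$. Apply Lemma 5 with $b=2$ and $s=\lceil m\log_2|\Gamma|\rceil$. The CP-net has bounded domains and at most three parents per variable. Its translation therefore has polynomial size, bounded selector sets, and bounded importance width. Membership in PSPACE follows by guessing flips one at a time, since NPSPACE equals PSPACE. ◻

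## 7. Discussion

Importance statements were added to CP-nets to express tradeoffs. Our results show that they also control the length of reasoning. In any acyclic CP-net with nonempty rows, $n-1$ importance statements along a topological order reduce the diameter to $O(n^5d)$. These statements enlarge the dominance relation, so this does not answer queries about the original net. It does give an elicitation system a computational reason to ask for a ranking of attributes that lie on a common dependency path.

### 7.1 Open Questions

The converse in Theorem 3 uses growing domains. For domains of a fixed size of at least five, we have a lower bound of $2^{\Omega(u)}$ and an upper bound of $n^{O(u)}$. We do not know whether bounded domains, boundedly many parents, and total rows give a bound of the form $f(u)\,n^{O(1)}$.

The dichotomy is also a statement about skeletons, in which any permitted dependency may be used. A classification for exactly prescribed cp-arcs remains open. So do a classification of the polynomial-time cases and an exact boundary for conditional importance.

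### 7.2 Related Work

The closest results are those of Boutilier et al. (2004). They showed that dominance in binary acyclic CP-nets is polynomial on directed trees, and NP-complete when the number of directed paths between any two variables is polynomially bounded. They also gave multi-valued nets with partial tables that need exponentially long sequences. Domshlak and Dinitz (2001) obtained exponential lower bounds for the corresponding planning problems on chains. Lukasiewicz and Malizia (2019) strengthened the NP-hardness results. None of these works involves importance arcs, and Theorem 1 applies to nets with exponentially many paths.

Goldsmith, Lang, Truszczyński, and Wilson (2008) proved that dominance is PSPACE-complete for CP-nets with cyclic dependencies. Bouveret, Endriss, and Lang (2009) proved the same for conditional importance networks over sets of goods, which are not required to be conditionally acyclic. Wilson (2004) studied a stronger language in which one improvement can pay for changes in a whole set of variables. Our deliveries recover that effect from many pairwise steps.

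Three ideas from neighboring areas are reflected in our arguments. Jonsson, Jonsson, and Lööw (2013) proved that planning with acyclic causal graphs is PSPACE-complete. Section 5.2 follows the approach, familiar from such planning reductions, of forcing behavior by requiring an exact number of value changes. We need a version with few variables and large domains. Chen and Giménez (2010) classified planning problems by arbitrary classes of causal graphs, and Theorem 3 has the same form. Finally, the principle that the exact amount of a plentiful resource does not matter underlies the short covering sequences of Rackoff (1978) for vector addition systems. His induction is on the number of coordinates, whereas ours is on the length of an unranked chain.
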